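# The Dimension Dependence of Exponential Error Convergence in Gaussian-Kernel Classification: Sharp Classical and Quantum Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a strong low-noise condition, kernel classifiers reach excess error $\epsilon$ from $O(\log(1/\epsilon))$ labeled examples. Yamasaki and Sonoda (2021) obtained this rate with optimized random features sampled on a quantum computer, and stated a runtime linear in the data dimension $D$. We determine how the number of labels must depend on $D$.

We assume that the regression function has norm at most $B$ in the Gaussian reproducing kernel Hilbert space and absolute value above $\delta$. We also assume that the input density is at most $\kappa>1$ times the uniform density on a convex body of bounded diameter. For fixed parameters, with $B/\delta>1$ outside an explicit discrete set, the minimax number of labels is
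$$\Theta\big(\min\{D,\log(1/\epsilon)\}^{2s}\log(1/\epsilon)\big),$$
uniformly in $D$ and small $\epsilon$. The integer $s$ is determined by closed-form thresholds and grows without bound in $B/\delta$. The lower bound allows quantum examples and exact knowledge of the input distribution, while classical kernel ridge regression attains it with neither. For predicting a given test point under a known input distribution, coherent queries to the labeled source change the exponent from $2s$ to exactly $s$.

## 1. Introduction

*Background.* — A binary classifier only needs the sign of the regression function $f^*(x)=\mathbb E[Y\mid X=x]$. When $|f^*|>\delta$ almost surely, this sign can be learned much faster than $f^*$ itself. Under regularity assumptions, the excess classification error then decays exponentially in the number $N$ of labeled examples (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007). Such rates are known for kernel stochastic gradient descent (Pillaud-Vivien et al., 2018; Nitanda and Suzuki, 2019), random features (Yashima et al., 2021), multiclass problems (Vigogna et al., 2022) and support vector machines (Cabannes and Vigogna, 2023).

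Yamasaki and Sonoda (2021) brought this phenomenon to quantum machine learning (QML). Their algorithm draws the optimized random features of Bach (2017) for the Gaussian kernel, using unlabeled data and the quantum sampler of Yamasaki et al. (2020). Up to factors of arbitrarily small degree, their bound on the number of labels is
$$N=O\Big(\frac{\|f^*\|_{\mathcal F}^4}{\delta^4q_{\min}^2}\log\frac1\epsilon\Big),\tag{1}$$
where $q_{\min}$ is a sampling weight treated as a constant. From (1) they derive a runtime that is linear in $D$ and polylogarithmic in $1/\epsilon$.

*Problem and results.* — The case for a quantum sampler rests on $D$ being large. However, the constant in (1) comes from a Sobolev embedding on the support of the data, so it may depend on $D$. We ask how far this dependence can be reduced by any algorithm.

We keep the bandwidth, the norm bound $B$ and the margin $\delta$ fixed as $D$ grows. We also keep the input density within a fixed factor $\kappa>1$ of the uniform density on a convex body of fixed diameter, as an upper bound. We give explicit thresholds $1=\Gamma_0<\Gamma_1\le\Gamma_2\le\cdots$. For $\Gamma_s<B/\delta<\Gamma_{s+1}$ and small $\epsilon$, we prove the following.

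1. (Theorem 1) The minimax number of labels is $\Theta(\min\{D,\log(1/\epsilon)\}^{2s}\log(1/\epsilon))$, for both classical and quantum examples. The best error bound valid in all dimensions is therefore $\exp(-\Theta(N^{1/(2s+1)}))$.

2. (Section 3.2) The case $s=0$ occurs only when every problem in the class has a constant optimal classifier. As $B/\delta\to\infty$, we have $s\sim2\log(B/\delta)/\log\log(B/\delta)$. Thus no label bound is jointly polynomial in $D$, $B/\delta$ and $\log(1/\epsilon)$.

3. (Theorem 1) Suppose that the learner knows the input distribution and the test point, and can call a unitary preparing labeled examples as well as its inverse. Then the optimal number of calls is $\Theta(\min\{D,\log(1/\epsilon)\}^{s}\log(1/\epsilon))$.

4. (Theorem 2) The slowdown already occurs for a fixed pair of distributions in each large dimension. For large enough $B/\delta$, a polynomial slowdown of any prescribed degree also occurs for data uniform on at least 99% of the unit sphere.

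The works on exponential convergence cited above give upper bounds with constants that depend on the distribution or the dimension. We know of no earlier matching bounds on that dependence. The closest high-dimensional results concern regression. Ghorbani et al. (2021) show that kernel regression on the sphere learns components of degree $s$ from about $D^s$ examples, and Chen et al. (2023) bound the sample complexity of learning kernel classes in the $L^\infty$ norm. Our problem asks only for signs, permits an exceptional set of mass about $\epsilon$, and ranges over all convex bodies. Its geometric ingredient is the localization lemma of Nazarov et al. (2002), who combined it with one-dimensional interpolation to estimate sublevel sets of polynomials.

*Impact on QML.* — Isogai et al. (2026) gave a polynomial-time classical counterpart of the optimized-feature sampler under matched access assumptions. Our lower bound is independent of any sampler: no processing of unlabeled data, at any computational cost, reduces the minimax number of labels in our class by more than a constant factor. Moreover, a classical algorithm already has runtime linear in $D$ and polylogarithmic in $1/\epsilon$ on this class, with constants independent of $D$.

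A quantum gain in labels does appear with coherent access to the labeled source. This parallels PAC learning, where quantum examples save only constant factors (Arunachalam and de Wolf, 2018) and coherent access gives a quadratic gain in the accuracy parameter (Salmon et al., 2024).

## 2. Setting of Classification in Growing Dimension

Let $\mathcal F$ be the real reproducing kernel Hilbert space of $k(x,x')=\exp(-\gamma\|x-x'\|^2)$ on $\mathbb R^D$, and write $k_x=k(x,\cdot)$. A convex body $K$ is a compact convex set with nonempty interior. Its uniform probability measure is $\mu_K$.

Fix $\gamma,R,B>0$, $\delta\in(0,1)$ and $\kappa>1$. Let $\mathcal P_D$ consist of the distributions $\rho$ of $(X,Y)\in\mathbb R^D\times\{-1,+1\}$ that satisfy three assumptions.

1. The input distribution obeys $\rho_{\mathcal X}\le\kappa\mu_K$ for some convex body $K$ of diameter at most $R$.
2. Some $f^*\in\mathcal F$ with $\|f^*\|_{\mathcal F}\le B$ satisfies $f^*(X)=\mathbb E[Y\mid X]$ almost surely.
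3. The low-noise condition $|f^*(X)|>\delta$ holds almost surely.

Assumption 1 is a quantitative form of the bounded support and bounded density assumed by Yamasaki and Sonoda (2021). They also bound the density from below on its support. Our upper bounds do not need this, and our lower-bound examples are uniform on their supports.

The excess error of a randomized prediction $\hat y$ is
$$\mathbb E[\mathcal R(\hat y)-\mathcal R^*]=\mathbb E\big[|f^*(X)|\,\mathbf 1\{\hat y(X)\ne\operatorname{sign}f^*(X)\}\big].\tag{2}$$

We allow an algorithm to know the fixed parameters, $\epsilon$, the distribution $\rho_{\mathcal X}$, and the test point before it sees any label. In particular, optimized random features are free. Labels can be accessed in three ways.

- **Classical examples** are independent draws from $\rho$.
- **Quantum examples** are copies of the unit vector $\psi_\rho(x,y)=\sqrt{\rho(y\mid x)}$ in $L^2(\rho_{\mathcal X})\otimes\mathbb C^2$. This is the continuous form of $\sum_{x,y}\sqrt{\rho(x,y)}\,|x,y\rangle$.
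- **Coherent queries** are controlled calls to $U$ or $U^{-1}$, where $U$ is a unitary with $U|0\rangle=\psi_\rho$. The algorithm must succeed for every such $U$. We take $|0\rangle$ to be the constant function $(1,0)$; any other known reference vector gives an equivalent model.

Let $N_{\rm C}$, $N_{\rm Q}$ and $N_{\rm U}$ be the smallest budgets in these models for which some algorithm makes (2) at most $\epsilon$ on all of $\mathcal P_D$. Measuring a quantum example gives a classical one, so $N_{\rm Q}\le N_{\rm C}$.

Throughout, $\epsilon\le1/e$, and we write
$$\Gamma=B/\delta,\qquad \ell=\log(1/\epsilon),\qquad t=\min\{D,\ell\}.$$
Positive constants $c,C$, and those in asymptotic notation, depend only on $\gamma,R,B,\delta,\kappa$ and the integer $s$. They may change from line to line.

## 3. Main Results

Section 3.1 describes the two algorithms. Section 3.2 states the matching bounds and outlines the proofs.

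### 3.1 Algorithms

Both algorithms use the regularization parameter $\lambda=c\,t^{-2s}$, with the constant fixed in Appendix C.

*Algorithm 1: kernel ridge regression.* — From $N$ classical examples, compute
$$\hat f=\operatorname*{argmin}_{f\in\mathcal F}\ \frac1N\sum_{i=1}^N(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal F}^2,$$
and return $\operatorname{sign}\hat f$. Training uses neither $\rho_{\mathcal X}$ nor the test point.

*Algorithm 2: coherent prediction.* — Let $\Sigma=\mathbb E[k_X\otimes k_X]$, an operator on $\mathcal F$ determined by $\rho_{\mathcal X}$. For the test point $x$, put $w_x=(\Sigma+\lambda)^{-1}k_x$. Estimate $\mathbb E[Yw_x(X)]$ by the quantum mean estimator of Kothari and O'Donnell (2023), and return the sign of the estimate.

### 3.2 Number of Labels and Runtime

Put
$$\theta=2\gamma R^2,\qquad q=e^{-\theta/2},\qquad P_s=e^{-\theta}\sum_{j=0}^{s-1}\frac{\theta^j}{j!}.$$
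Define $\Gamma_0=1$ and, for $s\ge1$, define $\Gamma_s>0$ by
$$\Gamma_s^2=\begin{cases}\dfrac2{1-q},&P_s\le q,\\[2mm]\dfrac{P_s}{P_s-q^2}+\dfrac1{1-P_s},&P_s>q.\end{cases}\tag{3}$$
The sequence is nondecreasing by Lemma 3, and $\Gamma_s^2\sim e^\theta s!/\theta^s$.

**Theorem 1 (Required number of labels).** *Fix $\gamma,R,B>0$, $\delta\in(0,1)$ and $\kappa>1$. Suppose that $\Gamma_s<\Gamma<\Gamma_{s+1}$ for an integer $s\ge0$. There are $c,C,\epsilon_0>0$ such that, for every $D\ge1$ and $\epsilon\le\epsilon_0$,*
$$c\,t^{2s}\ell\le N_{\rm Q}\le N_{\rm C}\le C\,t^{2s}\ell,\qquad c\,t^s\ell\le N_{\rm U}\le C\,t^s\ell.$$
*The lower bounds need only $\Gamma>\Gamma_s$. The upper bounds need only $\Gamma<\Gamma_{s+1}$ and are attained by Algorithms 1 and 2.*

For example, let $\gamma=1/2$ and $R=1$. The first thresholds are approximately as follows.

| $s$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
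| $\Gamma_s$ | 2.25 | 2.41 | 3.76 | 7.37 | 16.58 |

With $B=1$ and $\delta=0.1$, the minimax number of labels is thus $\Theta(D^8\log(1/\epsilon))$ for small $\epsilon\le e^{-D}$.

The hard distributions for Theorem 1 depend on $\epsilon$. The next result shows that the loss in the error exponent persists for fixed distributions.

**Theorem 2 (Fixed hard pairs).** *The following hold for all sufficiently large $D$.*

*(a) Let $s\ge1$ and $\Gamma>\Gamma_s$. There are two distributions in $\mathcal P_D$, with a common input distribution uniform on a union of two convex bodies, with this property. For every $N$, every algorithm using $N$ classical or quantum examples has excess error at least $\exp(-CD-CN/D^{2s})$ on one of them.*

*(b) Let $s\ge2$ and $\Gamma^2>e^{2\gamma}\big(1+(2\gamma)^{-1}+s!(2\gamma)^{-s}\big)$. There are two distributions satisfying Assumptions 2 and 3, with a common input distribution uniform on at least 99% of the unit sphere, for which the same conclusion holds with $\exp(-CD-CN/D^s)$.*

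*Consequences for exponential convergence.* — Suppose that $f^*(x)>\delta$ and $f^*(x')<-\delta$ for some $x,x'\in K$. Then
$$2\delta<B\|k_x-k_{x'}\|_{\mathcal F}\le B\sqrt{2-2q},$$
so $\Gamma>\Gamma_1$. Hence, if the class contains even one nonconstant optimal classifier, it requires $\Omega(D^2\ell)$ labels for small $\epsilon\le e^{-D}$.

This does not contradict (1) for a single distribution. It shows that the factors treated as constants there must grow with $D$, and that no other analysis or algorithm can remove the growth. Theorem 2(b) gives a similar obstruction near the spherical example of Yamasaki and Sonoda (2021). Some part of the sphere has to be removed, since a continuous $f^*$ satisfying Assumption 3 has constant sign on a connected support.

*Consequences for runtime.* — Algorithm 1 takes $O(N^2D+N^3)$ arithmetic operations and exponentials. Under the hypothesis of Theorem 1 this is $O(D\ell^{6s+3})$, uniformly in $D$. Conversely, take $D=\lceil\ell\rceil$ in Theorem 1. Any runtime bound $O(D\ell^a)$ for learning from examples must then have $a\ge2s$. Linear dependence on $D$ is possible, but the degree in $\log(1/\epsilon)$ has to grow with $B/\delta$.

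*Proof techniques.* — The proofs combine four observations.

- In an $n$-dimensional cone, a constant fraction of the volume lies within distance $O(1/n)$ of the base. Two functions whose first $s$ Taylor coefficients agree there differ by only $O(n^{-s})$ on this part. They can still have opposite signs on a tip of mass $e^{-\Theta(n)}$. The least norm that permits this is $\delta\Gamma_s$.
- No convex body is worse than a cone. Outside a set of mass $\epsilon$, every point lies on a segment that spends a fraction $\Omega(1/t)$ of its length in a given open set of constant mass. Accuracy $c\,t^{-s}$ on that set therefore determines the derivatives up to order $s$ along the segment.
- If $f$ is the ridge estimate without label noise, its reflection $2f-f^*$ also has norm at most $B$. A wrong sign of $f$ would make $f^*$ and $2f-f^*$ a pair that is too cheap to exist. This makes the upper and lower thresholds coincide. The argument is in the spirit of the link between linear estimators and hardest two-point problems (Donoho, 1994).
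- For coherent queries, the output probability is holomorphic in a parameter joining the two hard distributions. Bounding its growth gives the factors $t^s$ and $\ell$ together. This is an analytic form of the small-error polynomial method (Buhrman et al., 1999).

## 4. Conclusion

On $\mathcal P_D$, away from the thresholds (3), exponential error convergence costs a factor of exactly $\min\{D,\log(1/\epsilon)\}^{2s}$ in labels, up to constants. Unlabeled data and quantum examples leave this factor unchanged. Coherent queries reduce it to its square root when the test point and the input distribution are given.

At a threshold, Theorem 1 gives only the lower bound of the interval below and the upper bound of the interval above. The coherent upper bound counts queries for one prediction. We do not know whether the same budget suffices to output a classical description of a whole classifier.

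## Appendices

Appendix A derives the thresholds. Appendix B turns accuracy on half of the data into correct signs on almost all of it, and Appendix C applies this to the two algorithms. Appendix D proves the testing inequalities. Appendix E constructs the hard distributions and completes both theorems.

Let $\mathcal H$ denote $\mathcal F$ in dimension one. We use the following standard facts (Steinwart and Christmann, 2008, Chapter 4).

- The functions $e_j(z)=e^{-\gamma z^2}(\sqrt{2\gamma}\,z)^j/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of $\mathcal H$.
- There is $L=L(\gamma,s)$ with $\|g^{(j)}\|_\infty\le L\|g\|_{\mathcal H}$ for $0\le j\le s+1$.
- Restriction to a line parametrized by arc length is a contraction from $\mathcal F$ to $\mathcal H$.
- Writing $x=(x_1,x')$, the map $g\mapsto g(x_1)e^{-\gamma\|x'\|^2}$ is an isometry from $\mathcal H$ into $\mathcal F$.

## A. Thresholds from a one-dimensional extremal problem

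For $s\ge1$, call $g_+,g_-\in\mathcal H$ an *$s$-pair* if, for some $r\in[0,R]$,
$$g_+^{(j)}(0)=g_-^{(j)}(0)\quad(0\le j<s),\qquad |g_+(0)|\ge1,\qquad g_+(r)\ge1,\qquad g_-(r)\le-1.$$

**Lemma 3 (Cheapest pair).** *The minimum of $\max\{\|g_+\|_{\mathcal H},\|g_-\|_{\mathcal H}\}$ over $s$-pairs is $\Gamma_s$. Some minimizer has $g_\pm(0)=1$ and $g_\pm(R)=\pm1$.*

*Proof.* No pair has $r=0$. Fix $r>0$, and in this proof define $\theta,q$ and $P=P_s$ with $r$ in place of $R$. Then $q=e_0(r)$, $P=\sum_{j<s}e_j(r)^2$ and $1-P=\sum_{j\ge s}e_j(r)^2$.

The derivative condition says that $g_+$ and $g_-$ share their first $s$ basis coefficients $\alpha_0,\dots,\alpha_{s-1}$. Also $|\alpha_0|=|g_+(0)|\ge1$. Put $m=\sum_{j<s}\alpha_je_j(r)$. For one of the two functions, the remaining terms sum to at least $1+|m|$ in absolute value at $r$. By Cauchy–Schwarz,
$$\max_\pm\|g_\pm\|_{\mathcal H}^2\ge\sum_{j<s}\alpha_j^2+\frac{(1+|m|)^2}{1-P}.$$
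Equality holds when the remaining terms are the multiples of $\sum_{j\ge s}e_j(r)e_j$ that give $g_\pm(r)=\pm1$. Dividing all $\alpha_j$ by $\alpha_0$ does not increase the right side, so we may take $\alpha_0=1$.

For $s=1$ we have $m=q$ and $P=q^2$, and the value is $2/(1-q)$. For $s\ge2$, minimizing over $\alpha_1,\dots,\alpha_{s-1}$ at fixed $m$ leaves
$$1+\frac{(q-m)^2}{P-q^2}+\frac{(1+|m|)^2}{1-P}.$$
This convex function is minimized at $m=\max\{0,(q-P)/(1-q)\}$. Substitution gives (3).

It remains to minimize over $r$. The first expression in (3) decreases in $\theta$. So does the second, because $P$ decreases and
$$\frac P{P-q^2}=1+\Big(\sum_{j=1}^{s-1}\frac{\theta^j}{j!}\Big)^{-1}.$$
The two expressions agree when $P=q$. By analyticity, this happens at finitely many $\theta$ in any bounded interval. The minimum is therefore continuous and piecewise decreasing in $r$, so $r=R$ is optimal. ∎

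**Lemma 4 (Stability).** *If $\Gamma<\Gamma_{s+1}$, there is $\eta\in(0,\delta/2)$ such that no $g_\pm\in\mathcal H$ of norm at most $B$ and no $r\in[0,R]$ satisfy*
$$|g_+^{(j)}(0)-g_-^{(j)}(0)|\le2\eta\quad(0\le j\le s),\qquad |g_+(0)|\ge\delta,\qquad g_+(r)\ge\delta,\qquad g_-(r)\le2\eta-\delta.$$

*Proof.* Otherwise there are examples with $\eta\to0$. Pass to a subsequence along which $r$ converges and both functions converge weakly. Derivatives at zero are bounded functionals, and $r\mapsto k_r$ is norm-continuous. The limits therefore satisfy the conditions with $\eta=0$, and their norms are at most $B$. Dividing by $\delta$ gives an $(s+1)$-pair with norms at most $\Gamma<\Gamma_{s+1}$. This contradicts Lemma 3. ∎

## B. From accuracy on half of the data to correct signs

All segments below have positive length, and $|\cdot|$ denotes length on a line. We use the geometric Kannan–Lovász–Simonovits lemma of Nazarov et al. (2002, Section 1):

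> Let $E$ be a closed subset of a convex body $K$, and let $\Lambda>1$. Let $E_\Lambda$ consist of the $x\in E$ such that $|J\cap E|\ge(1-1/\Lambda)|J|$ for every segment $J$ with $x\in J\subset K$. Then $\mu_K(E_\Lambda)\le\mu_K(E)^\Lambda$.

**Lemma 5 (Good segments).** *Let $G\subset\mathbb R^D$ be open with $\mu_K(G)\ge w$, where $w\in(0,1)$. For $v\ge1$, put $\Lambda=\min\{D,v\}/w$. Every $x\in K$ outside a set of $\mu_K$-measure at most $e^{-v}$ lies on a segment $J\subset K$ with $|J\cap G|\ge|J|/\Lambda$.*

*Proof.* If $v\le D$, apply the quoted lemma to $E=K\setminus G$. The exceptional set has measure at most $(1-w)^\Lambda\le e^{-v}$. For $x\in K\cap G$, a sufficiently short segment works.

If $v>D$, fix any $x\in K$. Let $J_\xi$ be the part in $K$ of the ray from $x$ in the unit direction $\xi$. Polar coordinates give
$$\int|J_\xi|^{D-1}|J_\xi\cap G|\,d\xi\ \ge\ \operatorname{vol}(K\cap G)\ \ge\ \frac wD\int|J_\xi|^D\,d\xi.$$
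Hence some $J_\xi$ of positive length has $|J_\xi\cap G|\ge w|J_\xi|/D$. ∎

**Proposition 6 (Sign recovery).** *Suppose that $\Gamma<\Gamma_{s+1}$, and take $\eta$ from Lemma 4. There is a constant $c_0\in(0,\eta/2]$ with the following property. If $\rho\in\mathcal P_D$ and $f\in\mathcal F$ satisfy*
$$\|2f-f^*\|_{\mathcal F}\le B,\qquad \rho_{\mathcal X}\{|f-f^*|<c_0t^{-s}\}\ge\tfrac12,\tag{4}$$
*then $\rho_{\mathcal X}\{x:f(x)\operatorname{sign}f^*(x)\le\eta\}\le\epsilon/2$.*

*Proof.* Put $h=f^*-f$ and $a=c_0t^{-s}$. Since $2h=f^*-(2f-f^*)$, we have $\|h\|_{\mathcal F}\le B$. The open set
$$G=\{|h|<a\}\cap\{|f^*|>\delta\}$$
has $\mu_K(G)\ge1/(2\kappa)$.

Apply Lemma 5 with $w=1/(2\kappa)$ and $v=\log(2\kappa/\epsilon)$. Then $\Lambda\le Ct$, and the exceptional set has $\rho_{\mathcal X}$-measure at most $\epsilon/2$. Fix $x\in K$ outside this set with $|f^*(x)|>\delta$, and let $J$ be its segment. Put $\sigma=\operatorname{sign}f^*(x)$ and $r_0=\eta/(2LB)$. We show that $\sigma f(x)>\eta$.

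Suppose first that $|J|<r_0$. Since $J$ meets $G$, we have $|h(x)|\le a+LBr_0\le\eta$. Thus $\sigma f(x)>\delta-\eta>\eta$.

Otherwise, divide $J$ into equal pieces of length between $r_0/2$ and $r_0$. Some piece $I$ has $|I\cap G|\ge r_0/(2\Lambda)$. Choose $z_0,\dots,z_s\in I\cap G$ with mutual distances at least
$$\Delta=\frac{r_0}{4(s+1)\Lambda}.$$
A greedy choice succeeds because each chosen point excludes length at most $2\Delta$. Parametrize the line by arc length, with $z_0$ at zero and $x$ at some $r\in[0,R]$.

For $j\le s$, the divided difference of $h$ at $z_0,\dots,z_j$ has absolute value at most $(j+1)a\Delta^{-j}$. It equals $h^{(j)}(z)/j!$ for some $z\in I$. Therefore
$$|h^{(j)}(0)|\le(j+1)!\,a\Delta^{-j}+LBr_0\le Cc_0+\eta/2,$$
where we used $\Delta^{-1}\le Ct$ and $t\ge1$. Choose $c_0$ so that the right side is at most $\eta$.

Let $g_+$ and $g_-$ be the restrictions of $\sigma f^*$ and $\sigma(2f-f^*)$ to the line. Both have norm at most $B$, and $g_+-g_-=2\sigma h$. Moreover, $|g_+(0)|>\delta$ because $z_0\in G$, and $g_+(r)>\delta$. If $\sigma f(x)\le\eta$, then $g_-(r)\le2\eta-\delta$, contrary to Lemma 4. ∎

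## C. Upper bounds for the two algorithms

In this appendix, assume $1<\Gamma<\Gamma_{s+1}$. For $\Gamma\le1$ the class is empty, since $|f^*|\le B$. Set
$$a=c_0t^{-s},\qquad \lambda=\Big(\frac a{10B}\Big)^2\le1.$$
For any bounded positive operator $S$ on $\mathcal F$, the spectral theorem gives
$$\|2S(S+\lambda)^{-1}-1\|\le1,\qquad \|S(S+\lambda)^{-2}\|\le\frac1{4\lambda}.\tag{5}$$

**Proposition 7 (Classical examples).** *Algorithm 1 has excess error at most $\epsilon$ on $\mathcal P_D$ once $N\ge Ct^{2s}\ell$.*

*Proof.* Let $\hat\Sigma=N^{-1}\sum_ik_{x_i}\otimes k_{x_i}$. The ridge solution is $\hat f=f+\xi$, where
$$f=\hat\Sigma(\hat\Sigma+\lambda)^{-1}f^*,\qquad \xi=\frac1N\sum_i(y_i-f^*(x_i))(\hat\Sigma+\lambda)^{-1}k_{x_i}.$$

We first verify (4) for $f$. Its first condition follows from (5). The function $h=f^*-f=\lambda(\hat\Sigma+\lambda)^{-1}f^*$ has norm at most $B$, and
$$\frac1N\sum_ih(x_i)^2=\langle h,\hat\Sigma h\rangle\le\frac{\lambda B^2}4.$$

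The class $\{\min(1,|g|/a):\|g\|_{\mathcal F}\le B\}$ takes values in $[0,1]$. By contraction, its Rademacher complexity is at most $B/(a\sqrt N)$. We use the standard uniform bound (Mohri et al., 2018, Theorem 3.3). With probability at least $1-e^{-N/8}$, every mean in the class exceeds its empirical mean by at most twice this complexity plus $1/4$. On that event, for $N\ge1/\lambda$,
$$\rho_{\mathcal X}\{|h|\ge a\}\le\frac{B\sqrt\lambda}{2a}+\frac{2B}{a\sqrt N}+\frac14\le\frac1{20}+\frac15+\frac14=\frac12.$$
Proposition 6 then gives $f(x)\operatorname{sign}f^*(x)>\eta$ outside a set of mass $\epsilon/2$.

Now condition on $x_1,\dots,x_N$ and on the test point $x$. We have $\xi(x)=\sum_iw_i(y_i-f^*(x_i))$, with weights satisfying
$$\sum_iw_i^2=\frac1N\langle k_x,\hat\Sigma(\hat\Sigma+\lambda)^{-2}k_x\rangle\le\frac1{4\lambda N}.$$
Hoeffding's inequality gives $\Pr\{|\xi(x)|\ge\eta\}\le2e^{-2\eta^2\lambda N}$. Since $|f^*(X)|\le1$ almost surely, the excess error is at most
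$$e^{-N/8}+\epsilon/2+2e^{-2\eta^2\lambda N}.$$
This is at most $\epsilon$ for $N\ge C\ell/\lambda$. ∎

For the quantum bound we use Theorem 1.1 of Kothari and O'Donnell (2023). For a finitely valued real random variable of standard deviation $\sigma$, it estimates the mean within $\sigma/n$, with probability at least $2/3$. It uses $O(n)$ controlled calls to a preparing unitary and its inverse, and it permits garbage registers.

**Proposition 8 (Coherent queries).** *Algorithm 2 has excess error at most $\epsilon$ on $\mathcal P_D$ using $O(t^s\ell)$ calls.*

*Proof.* Put $f=\Sigma(\Sigma+\lambda)^{-1}f^*$. By (5),
$$\|2f-f^*\|_{\mathcal F}\le B,\qquad \mathbb E[(f(X)-f^*(X))^2]\le\lambda B^2/4.$$
Markov's inequality gives (4), so Proposition 6 applies.

For fixed $x$, the variable $Z=Yw_x(X)$ is bounded by $1/\lambda$ and satisfies
$$\mathbb EZ=\langle w_x,\Sigma f^*\rangle=f(x),\qquad \mathbb EZ^2=\langle w_x,\Sigma w_x\rangle\le\frac1{4\lambda}.$$
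Round $Z$ to the nearest multiple of $\eta/2$. It then takes finitely many values, and its mean and standard deviation change by at most $\eta/4$.

The quoted theorem estimates the rounded mean within $\eta/2$ using $O(\lambda^{-1/2})=O(t^s)$ calls. The median of $O(\ell)$ repetitions fails with probability at most $\epsilon/2$. When it succeeds, its sign is correct outside the exceptional set of Proposition 6. ∎

## D. Lower bounds from testing

**Lemma 9 (Testing inequalities).** *Fix $b,u_0\in(0,1)$ and an input distribution $\rho_{\mathcal X}$. Let $f_u=f_0+uh$ satisfy $|f_u|\le b$ on its support for all $u\in[-1,1]$. Let $\rho_u$ have this input distribution and regression function $f_u$. Suppose that a set $A$ of mass $m>0$ satisfies:*

- *$|h|\le\omega\le1$ on the support outside $A$;*
- *$\operatorname{sign}(u)f_u>\delta$ on $A$ whenever $u_0\le|u|\le1$.*

*Then the following hold, with constants depending only on $b$ and $u_0$.*

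*(a) Every algorithm using $N$ quantum examples has excess error at least $\frac{\delta m}4\exp(-CN(\omega^2+m))$ on $\rho_1$ or $\rho_{-1}$.*

*(b) If an algorithm using $T$ coherent queries has excess error at most $\epsilon$ on every $\rho_u$ with $u_0\le|u|\le1$, then*
$$\frac\epsilon{\delta m}+4T\sqrt m\ge c\,e^{-CT\omega}.\tag{6}$$

*Proof.* Put $\phi(z)=\frac12\arccos z$. The quantum example for $\rho_u$ is
$$\psi_u(x)=\big(\cos\phi(f_u(x)),\ \sin\phi(f_u(x))\big).$$

(a) The angle $\phi(f_1)-\phi(f_{-1})$ is bounded in absolute value both by $\arcsin b<\pi/2$ and by $C|h|$. Its cosine is therefore at least $e^{-Ch^2}$. Since $|h|\le1$ on the support, Jensen's inequality gives
$$F:=\langle\psi_1,\psi_{-1}\rangle\ge e^{-C\mathbb E[h(X)^2]}\ge e^{-C(\omega^2+m)}.$$
For each $x\in A$, the prediction at $x$ is a test between $\psi_1^{\otimes N}$ and $\psi_{-1}^{\otimes N}$. By the bound of Helstrom (1976), its two error probabilities sum to at least $1-\sqrt{1-F^{2N}}\ge F^{2N}/2$. Integrating over $A$ in (2), the two excess errors sum to at least $\delta mF^{2N}/2$.

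(b) Let $V_u$ act at each point $x$ by the rotation of $\mathbb C^2$ through the angle
$$\phi\big(f_0(x)+uh(x)\mathbf 1\{x\notin A\}\big).\tag{7}$$
For $u\in[-1,1]$, the real unit vectors $V_u|0\rangle$ and $\psi_u$ agree outside $A$. Their distance is thus at most $2\sqrt m$. Let $W_u$ rotate the first to the second within their span, and act as the identity on its orthogonal complement. Then $U_u=W_uV_u$ is a valid oracle for $\rho_u$, and $\|U_u-V_u\|\le2\sqrt m$.

Let $p(u)$ be the probability that the algorithm, run with $V_u$, outputs $-1$ on a test point drawn from $\rho_{\mathcal X}(\cdot\mid A)$. Defer all measurements to the end. Replacing the calls one at a time, as in Bennett et al. (1997), shows that using $U_u$ changes this probability by at most $4T\sqrt m$. Writing $\beta$ for the left side of (6), we obtain
$$0\le p(u)\le\beta\quad(u_0\le u\le1),\qquad p(-1)\ge1-\beta.\tag{8}$$

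We now extend $p$ to the domain
$$\Omega=\{u\in\mathbb C:\operatorname{dist}(u,[-1,1])<(1-b)/2\}.$$
For $u\in\Omega$, the argument of $\phi$ in (7) lies within $\omega(1-b)/2$ of $[-b,b]$. On the disc $|z|\le(1+b)/2$, the function $\phi$ is holomorphic with bounded derivative. The angle (7) therefore has imaginary part at most $C\omega$ in absolute value. A rotation through a complex angle $z$ has norm $e^{|\operatorname{Im}z|}$. Hence $V_u$ and $V_u^{-1}$ are holomorphic on $\Omega$, with norms at most $e^{C\omega}$.

For real $u$ we have $V_u^\dagger=V_u^{-1}$. So $p(u)$ is an average of matrix elements of products made of $2T$ controlled factors $V_u^{\pm1}$ and contractions independent of $u$. This expression extends $p$ holomorphically to $\Omega$, with $|p|\le e^{2CT\omega}$.

Let $\nu>0$ be the harmonic measure of the slit $[u_0,1]$ in $\Omega\setminus[u_0,1]$, seen from $-1$. It depends only on $b$ and $u_0$. Since $\log|p|$ is subharmonic, the two-constants theorem (Ransford, 1995, Section 4.3) and (8) give
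$$1-\beta\le\beta^\nu e^{2CT\omega}.$$
This implies (6) when $\beta\le1/2$. For $\beta>1/2$, (6) holds with any $c\le1/2$. ∎

## E. Proofs of Theorems 1 and 2

*The hard family.* — Suppose that $s\ge1$ and $\Gamma>\Gamma_s$. Choose constants
$$\delta<b_0<\min\{1,B/\Gamma_s\},\qquad b_0<b<1,\qquad \delta/b_0<u_0<1.$$
Take the minimizer $g_\pm$ from Lemma 3. For $u\in[-1,1]$, define
$$f_u(x)=b_0e^{-\gamma\|x'\|^2}\Big(\frac{1+u}2g_+(x_1)+\frac{1-u}2g_-(x_1)\Big)=f_0(x)+uh(x).$$
Then $\|f_u\|_{\mathcal F}\le b_0\Gamma_s\le B$. Since $g_+-g_-$ vanishes to order $s$ at zero, Taylor's theorem gives $|h(x)|\le C|x_1|^s$.

The function $f_u$ depends only on $x_1$, $\|x'\|$ and $u$. It equals $b_0$ at the origin and $ub_0$ at $(R,0,\dots,0)$. By continuity, there is $\zeta\in(0,R/4)$, independent of $D$, such that the following hold for $\|x'\|\le\zeta$.

- If $0\le x_1\le\zeta$, then $\delta<f_u(x)\le b$ for all $u\in[-1,1]$.
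- If $R-2\zeta\le x_1\le R$, then $|f_u(x)|\le b$ for all $u\in[-1,1]$, and $\operatorname{sign}(u)f_u(x)>\delta$ for $u_0\le|u|\le1$.

Put $r=R-\zeta$, $\tau=\log(\kappa/(\kappa-1))$ and $n_0=\max\{2,\lceil\tau r/\zeta\rceil\}$. For an integer $n$ with $n_0\le n\le D$, let
$$K=\Big\{x:\ 0\le x_1\le r,\ \ \|(x_2,\dots,x_n)\|\le\frac\zeta4\Big(1-\frac{x_1}r\Big),\ \ \|(x_{n+1},\dots,x_D)\|\le\frac\zeta4\Big\}.$$
This is a convex body on which $\|x'\|\le\zeta/2$, so its diameter is at most $r+\zeta=R$. Integrating its cross-sections gives
$$\mu_K\{x_1\ge z\}=(1-z/r)^n\qquad(0\le z\le r).$$

Define the base and the tip by
$$K_0=K\cap\{x_1\le\tau r/n\},\qquad A=K\cap\{x_1\ge z\},$$
where $z\in[r-\zeta,r)$. Let $\rho_{\mathcal X}$ be uniform on $K_0\cup A$. Since $\mu_K(K_0)\ge1-e^{-\tau}=1/\kappa$, we have $\rho_{\mathcal X}\le\kappa\mu_K$. The base and the tip lie in the two regions listed above. Hence $\rho_u\in\mathcal P_D$ for $u_0\le|u|\le1$.

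The mass $m=\rho_{\mathcal X}(A)$ is continuous in $z$. It is at least $(\zeta/r)^n$ at $z=r-\zeta$ and tends to zero as $z\to r$. Lemma 9 therefore applies with
$$\omega=\min\{1,Cn^{-s}\}\quad\text{and any prescribed }m\in(0,(\zeta/r)^n].\tag{9}$$

*Proof of Theorem 1.* The upper bounds are Propositions 7 and 8.

For the lower bounds, first let $s\ge1$ and $t\ge t_0$, where $t_0$ is a sufficiently large constant. Choose
$$n=\min\Big\{D,\Big\lfloor\frac\ell{2\log(r/\zeta)}\Big\rfloor\Big\}.$$
Then $n\ge n_0$, $n\ge ct$ and $(\zeta/r)^n\ge\sqrt\epsilon$. In (9) we may thus take $m=\sqrt\epsilon$, and $\omega\le Ct^{-s}$. Also $m\le C\ell^{-2s}\le Ct^{-2s}$.

If $N$ quantum examples suffice, Lemma 9(a) gives
$$\sqrt\epsilon\ge\frac\delta4\exp(-CNt^{-2s}).$$
For small $\epsilon$, this implies $N\ge ct^{2s}\ell$.

Suppose that $T$ coherent queries suffice. If $T>\epsilon^{-1/8}$, then $T\ge c\ell^{s+1}\ge ct^s\ell$. Otherwise Lemma 9(b) gives
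$$\sqrt\epsilon/\delta+4\epsilon^{1/8}\ge c\exp(-CTt^{-s}),$$
and again $T\ge ct^s\ell$ for small $\epsilon$.

If $s=0$ or $t<t_0$, it suffices to prove a lower bound $c\ell$ in both models. Choose $\delta<b_0<\min\{1,B\}$ and $u_0\in(\delta/b_0,1)$, and set $f_u=ub_0k_0$. Let $\rho_{\mathcal X}$ be uniform on a ball centered at zero, of diameter at most $R$ and small enough that $u_0b_0k_0>\delta$ on it. Take any subset $A$ of mass $\sqrt\epsilon$. Lemma 9 applies with $b=b_0$ and $\omega=1$, and the preceding two calculations give $N,T\ge c\ell$. ∎

*Proof of Theorem 2.* (a) In (9), take $n=D\ge n_0$ and $m=(\zeta/r)^D$. Then $\omega^2+m\le CD^{-2s}$ and $\delta m/4\ge e^{-CD}$. Lemma 9(a), applied to $\rho_1$ and $\rho_{-1}$, proves the claim.

(b) Let
$$f_u(x)=b_0e^{\gamma(1-\|x\|^2)}(1-x_1+ux_1^s).$$
The basis expansion gives
$$\|f_u\|_{\mathcal F}^2=b_0^2e^{2\gamma}\Big(1+\frac1{2\gamma}+\frac{u^2s!}{(2\gamma)^s}\Big).$$
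By hypothesis, we can choose $b_0\in(\delta,1)$ so that this is at most $B^2$ for $|u|\le1$. Fix $b\in(b_0,1)$ and $u_0\in(\delta/b_0,1)$.

On the unit sphere, $f_u=b_0(1-x_1+ux_1^s)$. It equals $b_0$ at $x_1=0$ and $ub_0$ at $x_1=1$. Let $\rho_{\mathcal X}$ be uniform on the union of the band $\{|x_1|\le10/\sqrt D\}$ and the cap $A=\{x_1\ge1-\zeta\}$. For a small constant $\zeta$ and large $D$, continuity gives the hypotheses of Lemma 9 with $\omega=10^sD^{-s/2}$. It also gives Assumption 3 for $u=\pm1$.

Under the uniform measure on the sphere, $\mathbb E[x_1^2]=1/D$. The band therefore has measure at least $0.99$. The density of $x_1$ is proportional to $(1-x_1^2)^{(D-3)/2}$, so $e^{-CD}\le m\le e^{-cD}$ for large $D$. Lemma 9(a) now gives the bound $\exp(-CD-CN/D^s)$. ∎

## References

- S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. *JMLR*, 2018.
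- J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
- C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 1997.
- H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- V. Cabannes and S. Vigogna. A case of exponential convergence rates for SVM. *AISTATS*, 2023.
- H. Chen, J. Long and L. Wu. The $L^\infty$ learnability of reproducing kernel Hilbert spaces. arXiv:2306.02833, 2023.
- D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.
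- C. W. Helstrom. *Quantum Detection and Estimation Theory*. Academic Press, 1976.
- N. Isogai, M. Murao and H. Yamasaki. A quantum-inspired dequantization method for diagonally weighted matrix functions: Application to learning with optimized random features. arXiv:2609.10729, 2026.
- V. Koltchinskii and O. Beznosova. Exponential convergence rates in classification. *COLT*, 2005.
- R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023. arXiv:2208.07544.
- M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
- F. Nazarov, M. Sodin and A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. *Algebra i Analiz*, 2002. arXiv:math/0108212.
- A. Nitanda and T. Suzuki. Stochastic gradient descent with exponential convergence rates of expected classification errors. *AISTATS*, 2019.
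- L. Pillaud-Vivien, A. Rudi and F. Bach. Exponential convergence of testing error for stochastic gradient methods. *COLT*, 2018.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- W. Salmon, S. Strelchuk and T. Gur. Provable advantage in quantum PAC learning. *COLT*, 2024.
- I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
- S. Vigogna, G. Meanti, E. De Vito and L. Rosasco. Multiclass learning with margin: Exponential rates with no bias-variance trade-off. *ICML*, 2022.
- H. Yamasaki and S. Sonoda. Exponential error convergence in data classification with optimized random features: Acceleration by quantum machine learning. arXiv:2106.09028, 2021.
- H. Yamasaki, S. Subramanian, S. Sonoda and M. Koashi. Learning with optimized random features: Exponential speedup by quantum machine learning without sparsity and low-rank assumptions. *NeurIPS*, 2020.
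- S. Yashima, A. Nitanda and T. Suzuki. Exponential convergence rates of classification errors on learning with SGD and random features. *AISTATS*, 2021.
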